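\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}\newcommand{\cE}{\mathcal E}\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}\newcommand{\cI}{\mathcal I}\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}\newcommand{\cP}{\mathcal P}\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}\newcommand{\cU}{\mathcal U}\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\fL}{\mathfrak L}\newcommand{\fT}{\mathfrak T}
\newcommand{\ent}{\mathrm{ent}}\newcommand{\pol}{\mathrm{pol}}\newcommand{\cl}{\mathrm{cl}}
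\newcommand{\spn}[1]{\langle #1\rangle}

\title{Size Bounds for CQs Under a Single Functional Dependency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mengel and Romashchenko showed that, for conjunctive queries with projections, the polymatroid
bound can exceed the entropic bound under acyclic functional dependencies (FDs). Their example has
ten FDs. We construct a query with a polynomial gap that has a single FD, whose body consists of
the only three projected variables. Three is optimal for a single FD: we prove that with one FD the
bounds coincide unless four atoms meet three projected variables of its body in one specific
pattern. We also determine how far the prefix condition of Mengel and Romashchenko, which
guarantees tightness, can be relaxed. Among acyclic sets of FDs with designated output variables,
we characterize those for which the bounds always coincide on any number of disjoint copies, and
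those for which they always coincide after splitting variables into several columns. The latter
are exactly those whose output variables form a prefix once redundant ones are dropped.
\end{abstract}

\section{Introduction}

How many answers can a conjunctive query have, given the sizes of its relations and a set of
functional dependencies? Without FDs, the AGM bound settles this up to a constant
factor~\cite{AGM}. With FDs there are two standard upper bounds~\cite{GLVV}. The \emph{entropic
bound} is asymptotically tight~\cite{GT}, but it optimizes over the poorly understood set of entropy
functions. The \emph{polymatroid bound} is the value of a linear program, and it governs the running
time of the PANDA algorithm~\cite{ANS17}. So one would like to know when the two agree.

For queries without projections, they agree for simple FDs, more generally when the closed sets
form a distributive lattice~\cite{ANS16}, and for acyclic constraints~\cite{Ngo}; see
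also~\cite{Suciu,Im}. Abo Khamis, Ngo and Suciu~\cite{ANS17} derived from the Zhang--Yeung
inequality~\cite{ZY} a query with six cyclic FDs on which they differ. They also separated the
analogous bounds for disjunctive datalog rules, and separations between related width measures are
studied in~\cite{LMS}.

The closest work to ours is that of Mengel and Romashchenko~\cite{MR}, who showed that acyclicity
stops being sufficient once projections are allowed. They turn the query of~\cite{ANS17} into one
with ten acyclic FDs and four projected variables. They also prove that the bounds agree if the
output variables are a \emph{prefix}, that is, if they come first in some topological order of the
FDs. This leaves much room between the two results. In particular, one could hope that a gap needs
several interacting FDs.

We show that one FD is enough (Theorem~\ref{thm:gap}). Our query has three projected variables
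$K_1,K_2,K_3$, and its only FD says that they form a key of one relation. The gap is a polynomial
factor, although with a smaller exponent than in~\cite{MR}.

The example contains four atoms that meet the key in the sets
\[
  \{K_1\},\qquad \{K_1,K_2\},\qquad \{K_2,K_3\},\qquad \{K_3\}.
\]
We call this pattern a \emph{zigzag}, and we prove that every example with one FD must contain it.
If there is no zigzag on the projected variables of the body, then the polymatroid bound is attained
up to a constant factor (Theorem~\ref{thm:tight}). This covers every key with at most two projected
attributes, as well as keys of any length that the atoms meet in a laminar family of sets.

Finally, we use the example to find the limits of the prefix condition. That condition survives two
natural operations: taking disjoint copies of the FDs, and splitting a variable into several
columns. For each operation we find the largest class of acyclic FDs with output variables on which
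tightness survives it. For copies, the class is strictly larger than that of~\cite{MR}
(Theorem~\ref{thm:copies}). For splitting, it is the class of~\cite{MR} up to redundant output
variables (Theorem~\ref{thm:split}).

The main difficulty in the construction is the following. The separation in~\cite{ANS17} needs six
sets of variables to have large entropy, and it spends one FD on each of them. With one FD we
control only two sets, the key and the output. We therefore arrange the cardinality constraints so
that the other lower bounds reappear after conditioning. A first linear configuration reduces six
sets to two, and a second one shrinks one of the two to three variables.

\section{Preliminaries}

\paragraph*{Conjunctive Queries}
A query $Q$ consists of atoms $R_1(\cS_1),\dots,R_\ell(\cS_\ell)$ with distinct relation symbols
and a set $\cX\subseteq\cY=\bigcup_i\cS_i$ of \emph{output variables}. The other variables are
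\emph{projected}, and $Q(D)$ is the projection to $\cX$ of the join of the relations of the
database $D$. We regard the constraints as part of the query: there is a cardinality bound
$N_i\ge1$ for every atom, and a set $\Sigma$ of FDs $\cW\to\cV$, each contained in some atom. We
call $\cW$ the \emph{body} and $\cV$ the \emph{head}, and we assume that they are disjoint. We
identify an atom with its set of variables and write unions by juxtaposition.

A set of variables is \emph{closed} if it contains the head of every FD whose body it contains, and
$\cl(\cU)$ is the least closed superset of $\cU$. Draw an edge from every body variable to every
head variable of each FD. Then $\Sigma$ is \emph{acyclic} if this graph is, and in that case $\cX$
is a \emph{prefix} if no edge leads from a projected variable to an output variable. A single FD is
always acyclic.

\paragraph*{Polymatroids and Entropy}
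A \emph{polymatroid} is a monotone submodular set function $h$ with $h(\emptyset)=0$. We write
$h(\cU\mid\cV)=h(\cU\cV)-h(\cV)$; this does not increase when $\cV$ grows. A set function is
\emph{entropic} if it lists the joint entropies of a family of finite random variables. Entropic
functions are polymatroids.

If $\varphi$ maps new variables to subsets of the ground set of $h$, then
$\cU\mapsto h(\bigcup_{U\in\cU}\varphi(U))$ is again a polymatroid, and it is entropic if $h$ is.
We call it the \emph{pullback} of $h$. For a vector $w$ we write $w(\cU)=\sum_{U\in\cU}w(U)$. The
\emph{chain vector} of $h$ on an ordered set $\{X_1,\dots,X_m\}$ is given by
$w(X_i)=h(X_i\mid X_1\dots X_{i-1})$. It satisfies $w(\cU)\le h(\cU)$ for all subsets, with equality
for the whole set. We need the polymatroid version of the matroid union theorem.

\begin{theorem}[{\cite{Edmonds}, see \cite[Chapter~44]{Schrijver}}]\label{thm:union}
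Let $p,p'$ be polymatroids on $\cX$, and let $y\ge0$ satisfy $y(\cI)\le p(\cI)+p'(\cI)$ for all
$\cI\subseteq\cX$. Then $y=x+x'$ for vectors $x,x'\ge0$ with $x(\cI)\le p(\cI)$ and
$x'(\cI)\le p'(\cI)$ for all $\cI\subseteq\cX$.
\end{theorem}

\paragraph*{Size Bounds for Query Results}
A set function $h$ on $\cY$ is \emph{feasible} if $h(\cS_i)\le\log N_i$ for all atoms and
$h(\cV\mid\cW)=0$ for all FDs $\cW\to\cV$. Let $\ent(Q)$ and $\pol(Q)$ be the suprema of $h(\cX)$
over feasible entropic functions and over feasible polymatroids, respectively. Every database that
satisfies the constraints has $\log|Q(D)|\le\ent(Q)\le\pol(Q)$~\cite{GLVV}.

In our examples, $N\ge2$ is an integer, and an atom has \emph{exponent} $c$ if its cardinality bound
is $N^c$. When analyzing them we measure all set functions in units of $\log N$.

\section{Separating the Bounds with a Single FD}\label{sec:gap}

This section proves our main result.

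\begin{theorem}\label{thm:gap}
There is a query $Q^*$ with a set $\cX$ of $23$ output variables, three projected variables
$K_1,K_2,K_3$, and the single FD $K_1K_2K_3\to\cX$, whose cardinality bounds are fixed powers
of~$N$, such that
\[
  \ent(Q^*)\le\Bigl(372-\frac1{168}\Bigr)\log N \qquad\text{and}\qquad \pol(Q^*)=372\log N .
\]
\end{theorem}

We recall the base instance in Section~\ref{sec:base} and define $Q^*$ in Section~\ref{sec:query}.
The two bounds are treated in Sections~\ref{sec:pol} and~\ref{sec:ent}.

\subsection{The base instance}\label{sec:base}

Zhang and Yeung~\cite{ZY} proved that every entropic $f$ satisfies
\begin{multline*}
 f(A)+2f(X)+2f(Y)+f(AB)+4f(AXY)+f(BXY)\\
 \le 3f(XY)+3f(AX)+3f(AY)+f(BX)+f(BY).
\end{multline*}
Following~\cite{ANS17}, take a fifth variable $C$ and use $f(UC)\le f(U)+f(C)$ for $U=A,X,Y$. This
gives $\sum_i\alpha_if(\cE_i^\circ)\le\sum_i\beta_if(\cU_i^\circ)$ for the following data.
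\[
\begin{array}{c|cccccc}
 i&1&2&3&4&5&6\\\hline
 \cE_i^\circ&AB&AXY&BXY&AC&XC&YC\\
 \alpha_i&1&4&1&1&2&2\\\hline
 \cU_i^\circ&XY&AX&AY&BX&BY&C\\
 \beta_i&3&3&3&1&1&5\\
 d_i&3&3&3&3&3&2
\end{array}
\]
Note that $\sum_i\alpha_i=11$, $\sum_i\beta_i=16$ and $\sum_i\beta_id_i=43$.

Let $g^\circ$ be $2$ on singletons, $3$ on the pairs $\cU_1^\circ,\dots,\cU_5^\circ$, and $4$ on
all other nonempty sets. Adding a variable increases $g^\circ$ by $2$ at the empty set, by $1$ or
$2$ at a singleton, by at most $1$ at a pair, and by $0$ at larger sets. So $g^\circ$ is a
polymatroid.

We want the six sets in the first row to be disjoint. Let $\cE_i$ consist of fresh copies of the
variables in $\cE_i^\circ$, and let $\cE=\cE_1\cdots\cE_6$, a set of $14$ variables. Let
$\cU_i\subseteq\cE$ contain all copies of the variables in $\cU_i^\circ$. The pullback $g$ of
$g^\circ$ to $\cE$ satisfies
\begin{equation}\label{eq:g}
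  g(\cE_i)=g(\cE)=4,\qquad g(\cU_i)=d_i .
\end{equation}
In contrast, for every entropic $f$ on a superset of $\cE$ and every set $\cG$ of its variables,
\begin{equation}\label{eq:zy}
  \sum_i\alpha_i\,f(\cE_i\mid\cG)\le\sum_i\beta_i\,f(\cU_i\mid\cG).
\end{equation}
To see this, fix the value of $\cG$ and apply the inequality above with each of $A,B,X,Y,C$
replaced by the tuple of all its copies. Then use monotonicity on the left and average over the
values of~$\cG$.

\subsection{Constructing the query}\label{sec:query}

Take new variables $M,T,D_1,\dots,D_6$ and put
\[
  \cD=\{D_1,\dots,D_6\},\qquad \cA=\cE\cup\{M\},\qquad \cB=\cD\cup\{T\}.
\]
Write $\cD_{-i}=\cD\setminus\{D_i\}$ and $\cE_{-i}=\cE\setminus\cE_i$. Let $\fL$ be the following
list of $25$ subsets of $\cA\cB$, where $i$ ranges over $1,\dots,6$. Each set $\cS$ comes with a
number $c(\cS)$.
\[
\begin{array}{c|ccccc}
 \cS& T& D_i& M\cE_{-i}\cD_{-i}& T\cE_i\cD_{-i}& \cU_i\cD\\\hline
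 c(\cS)&4&20&120&104&120+d_i
\end{array}
\]
We will see that these upper bounds allow both $\cA$ and $\cB$ to reach the value $124$ in a
polymatroid, but not in an entropic function.

The output variables of $Q^*$ are $\cX=\cA\cup\cB\cup\{V\}$, where $V$ is one more new variable.
Its FD is $K_1K_2K_3\to\cX$, and it has the following $32$ atoms.
\[
\begin{array}{l|l}
 \text{atoms}&\text{exponent}\\\hline
 K_1&124\\
 \cA V,\quad K_1\cA\cB,\quad K_1K_2V,\quad K_2K_3\cA,\quad K_3\cB V&248\\
 K_1\cS\quad\text{for }\cS\in\fL&124+c(\cS)\\
 K_1K_2K_3\cX&372
\end{array}
\]
The last atom contains the FD, and it shows that $\pol(Q^*)\le372\log N$.

\subsection{The Polymatroid Bound}\label{sec:pol}

The following lemma inserts a polymatroid into a configuration of subspaces in such a way that it
can be recovered by conditioning. Its proof adapts two known ideas: the encoding of matroids as
index coding problems~\cite{ESG,BKL}, and the generalized parallel connection of
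matroids~\cite{Brylawski}. Angle brackets denote spans.

\begin{lemma}\label{lem:embed}
Let $s\ge2$, and let $g$ be a polymatroid on a disjoint union $\cE=\cE_1\cdots\cE_s$ with
$g(\cE_i)=g(\cE)=r$ for all $i$. Let $a_1,\dots,a_s$ be independent vectors in a finite-dimensional
space over $\mathbb Q$. Put $L=\spn{a_1,\dots,a_s}$, $\sigma=\sum_ia_i$ and
$Z=\spn{a_i-a_j: i,j\le s}$.

Let $\cF$ be a set of new variables with a subspace $\spn F$ for each $F\in\cF$, and write
$\spn\cG=\sum_{F\in\cG}\spn F$. Assume that for every $\cG\subseteq\cF$ the space $\spn\cG\cap L$
is a sum of some, possibly none, of $\spn{a_1},\dots,\spn{a_s},\spn\sigma,Z$. Then there is a
polymatroid $h$ on $\cE\cF$ such that for all $\cG\subseteq\cF$:
\begin{enumerate}
\item[(i)] $h(\cG\cup\bigcup_{i\in I}\cE_i)=r\dim(\spn\cG+\spn{a_i:i\in I})$ for all
  $I\subseteq\{1,\dots,s\}$;
\item[(ii)] if $\spn\cG\cap L=Z$, then $h(\cG\cU)=r\dim\spn\cG+g(\cU)$ for all $\cU\subseteq\cE$.
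\end{enumerate}
\end{lemma}

\begin{proof}
Regard $\cN=\{a_1,\dots,a_s,\sigma,Z\}$ as a set of auxiliary variables. We first define a
polymatroid $k$ on $\cE\cN$. Put $\cE_i^+=\cE_i\cup\{a_i\}$ and $\cE^+=\bigcup_i\cE_i^+$. Extend
$g$ to a polymatroid on $\cE^+$ by giving the value $r$ to every set that contains some $a_i$. For
$\cU\subseteq\cE^+$ let
\[
  k(\cU)=\sum_i g(\cU\cap\cE_i^+),\qquad k(\cU Z)=(s-1)r+g(\cU).
\]
Adding $U\in\cE_i^+$ increases $k$ by $g(U\mid\cU\cap\cE_i^+)$ if $Z$ is absent, and by the smaller
or equal amount $g(U\mid\cU)$ if $Z$ is present. So $k$ is submodular. It is monotone because these
increments are nonnegative and $k(Z\mid\cE^+)=0$. For $\cV\subseteq\cE^+Z$ let
$k(\cV\sigma)=\min\{k(\cV)+r,\,sr\}$. This adds an independent element and truncates at $sr$, so
$k$ remains a polymatroid. By inspection, $k(\cV)=r\dim\spn\cV$ for all $\cV\subseteq\cN$, and
$\cE_i$ and $a_i$ are interchangeable as arguments of $k$.

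For $\cG\subseteq\cF$, let $\tau(\cG)$ be the set of those members of $\cN$ that lie in $\spn\cG$.
By assumption, $\spn{\tau(\cG)}=\spn\cG\cap L$. For $\cU\subseteq\cE$ define
\[
  h(\cG\cU)=r\dim\spn\cG+k(\cU\mid\tau(\cG))
           =r\dim(\spn\cG+L)-rs+k(\cU\,\tau(\cG)).
\]
The second expression shows that $h$ is monotone and that $h(\emptyset)=0$.

To prove submodularity, consider $\cG\cU$ and $\cG'\cU'$. Put $\tau=\tau(\cG)$, $\tau'=\tau(\cG')$
and $\tau_0=\tau(\cG\cap\cG')\subseteq\tau\cap\tau'$, and let
\[
  \delta=k(\tau)+k(\tau')-k(\tau\tau')-k(\tau_0)
        =r\dim(\spn\cG\cap\spn{\cG'}\cap L)-r\dim(\spn{\cG\cap\cG'}\cap L).
\]
Intersecting two nested spaces with $L$ does not increase the difference of their dimensions. Hence
\begin{multline*}
 r\bigl(\dim\spn\cG+\dim\spn{\cG'}-\dim\spn{\cG\cG'}-\dim\spn{\cG\cap\cG'}\bigr)\\
 =r\dim(\spn\cG\cap\spn{\cG'})-r\dim\spn{\cG\cap\cG'}\ge\delta .
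\end{multline*}
Submodularity and monotonicity of $k$ give
\[
  k(\cU\mid\tau)+k(\cU'\mid\tau')\ge k(\cU\cU'\mid\tau\tau')+k(\cU\cap\cU'\mid\tau_0)-\delta .
\]
Since $\tau\tau'\subseteq\tau(\cG\cG')$, the first term on the right is at least
$k(\cU\cU'\mid\tau(\cG\cG'))$. Adding the two inequalities shows that $h$ is submodular.

For (i), note that $k(\bigcup_{i\in I}\cE_i\mid\tau(\cG))$ equals
$r|I|-r\dim(\spn{a_i:i\in I}\cap\spn\cG)$. In (ii) we have $\tau(\cG)=\{Z\}$, and
$k(\cU\mid Z)=g(\cU)$.
\end{proof}

The first application passes from the six sets $\cE_i$ to the two sets $\cA$ and $\cB$.

\begin{lemma}\label{lem:two}
There is a polymatroid $g'$ on $\cA\cB$ with $g'(\cA)=g'(\cB)=g'(\cA\cB)=124$ and
$g'(\cS)=c(\cS)$ for all $\cS\in\fL$.
\end{lemma}

\begin{proof}
Consider the $31$-dimensional space with basis $t$ and $e_{ij}$, where $1\le i,j\le6$ and $i\ne j$.
Picture a $6\times6$ matrix with entries $e_{ij}$ and with $t$ everywhere on the diagonal. Let
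$a_j=t+\sum_{i\ne j}e_{ij}$ be its column sums, define $L,\sigma,Z$ as in Lemma~\ref{lem:embed},
and let
\[
  \spn T=\spn t,\qquad \spn{D_i}=\spn{e_{ij}:j\ne i},\qquad \spn M=\spn{e_{ij}+a_i: i\ne j}.
\]
For every $j$ we have $\sum_{i\ne j}(e_{ij}+a_i)=\sigma-t$. This gives five independent relations
among the $30$ generators of $\spn M$, so $\dim\spn M\le25$. Modulo $\spn M$ we have
$e_{ij}\equiv-a_i$ and $t\equiv\sigma$, so $\spn M+L$ is the whole space. It follows that the $a_i$
are independent, that $\dim\spn M=25$, and that $\spn M\cap L=0$.

We check the assumption of Lemma~\ref{lem:embed} for $\cG\subseteq\cF=\{M,T\}\cup\cD$. If
$M\in\cG$, the congruences above show that $\spn\cG\cap L$ is spanned by the $a_i$ with
$D_i\in\cG$, together with $\sigma$ if $T\in\cG$. Now let $M\notin\cG$. A vector
$\sum_j\lambda_ja_j$ has the coefficient $\lambda_j$ at $e_{ij}$ and $\sum_j\lambda_j$ at $t$. This
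leaves three cases.
\begin{itemize}
\item If $\cG$ misses at least two variables of $\cD$, then $\spn\cG\cap L=0$.
\item If the only variable of $\cD$ that it misses is $D_i$, then $\spn\cG\cap L$ is $\spn{a_i}$
  when $T\in\cG$, and $0$ otherwise.
\item If $\cD\subseteq\cG$, then $\spn\cG\cap L$ is $L$ when $T\in\cG$, and $Z$ otherwise.
\end{itemize}
So the lemma applies to the polymatroid $g$ of~\eqref{eq:g} with $r=4$. Call the result $g'$.

We evaluate $g'$ by (i). The sets $\cA$, $\cB$ and $\cA\cB$ correspond to the whole space, and $T$
and $D_i$ to spaces of dimensions $1$ and $5$. The set $M\cE_{-i}\cD_{-i}$ corresponds to
$\spn M+\spn{a_j:j\ne i}$, of dimension $30$. The set $T\cE_i\cD_{-i}$ corresponds to a space of
dimension $26$, because $a_i\in\spn{T\cD_{-i}}$. Finally, (ii) gives
$g'(\cU_i\cD)=4\cdot30+d_i$.
\end{proof}

For the second application, take a basis $a,b,v$ of $\mathbb Q^3$ and let
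\[
  \spn{K_1}=\spn{a-b},\qquad \spn{K_2}=\spn{a-b+v},\qquad \spn{K_3}=\spn{b-v},\qquad \spn V=\spn v .
\]
Together with $a$ and $b$, these vectors represent the graphic matroid of the complete graph on four
vertices, known from Brualdi's example on symmetric basis exchange~\cite{Brualdi}.

We use Lemma~\ref{lem:embed} for $g'$, with the two sets $\cA,\cB$, the vectors $a,b$, and $r=124$.
Each of $\spn{K_2}$, $\spn{K_3}$, $\spn V$ meets $L=\spn{a,b}$ in $0$. The spaces $\spn{K_2K_3}$,
$\spn{K_3V}$ and $\spn{K_2V}$ meet $L$ in $\spn a$, $\spn b$ and $Z$, respectively, and
$\spn{K_2K_3V}$ contains $L$. Adding $K_1$ to a set adds $\spn{K_1}=Z$ to the intersection. So the
assumption holds, and we obtain a polymatroid $h^*$ on the variables of $Q^*$.

By (i), we have $h^*(K_1)=124$, and each of the five atoms of exponent $248$ corresponds to a plane.
Also by (i),
\begin{equation}\label{eq:full}
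  h^*(K_1K_2K_3)=h^*(\cX)=h^*(K_1K_2K_3\cX)=372 ,
\end{equation}
so the FD holds. By (ii), $h^*(K_1\cS)=124+c(\cS)$ for $\cS\in\fL$. Thus $h^*$ is feasible and
$\pol(Q^*)=372\log N$.

\subsection{The Entropic Bound}\label{sec:ent}

We first show that conditional entropies cannot come close to the values in Lemma~\ref{lem:two}.

\begin{lemma}\label{lem:sound}
Let $f$ be entropic on a superset of $\cA\cB$, and let $f'=f(\,\cdot\mid\cG)$ for some set $\cG$. If
\[
  f'(\cA)\ge124-2\varepsilon,\qquad f'(\cB)\ge124-3\varepsilon,\qquad
  f'(\cS)\le c(\cS)+\varepsilon\quad\text{for all }\cS\in\fL,
\]
then $\varepsilon\ge1/168$.
\end{lemma}

\begin{proof}
For every $i$ we have
\begin{align*}
 f'(\cE_i\mid\cD_{-i})&\ge f'(\cE_i\mid M\cE_{-i}\cD_{-i})\ge f'(\cA)-(120+\varepsilon)\ge4-3\varepsilon,\\
 f'(D_i\mid\cE_i\cD_{-i})&\ge f'(D_i\mid T\cE_i\cD_{-i})\ge f'(\cB)-(104+\varepsilon)\ge20-4\varepsilon .
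\end{align*}
Together with $f'(D_i\mid\cD_{-i})\le20+\varepsilon$, this yields
\[
 f'(\cE_i\mid\cD)=f'(\cE_i\mid\cD_{-i})+f'(D_i\mid\cE_i\cD_{-i})-f'(D_i\mid\cD_{-i})\ge4-8\varepsilon .
\]
Moreover, $f'(\cD)\ge f'(\cB)-f'(T)\ge120-4\varepsilon$, so
$f'(\cU_i\mid\cD)\le d_i+5\varepsilon$. Now~\eqref{eq:zy}, conditioned on $\cG\cD$, gives
$11(4-8\varepsilon)\le43+16\cdot5\varepsilon$, that is, $168\varepsilon\ge1$.
\end{proof}

Let $f$ be a feasible entropic function for $Q^*$, and write $f(\cX)=372-\varepsilon$. By the FD,
also $f(K_1K_2K_3)\ge372-\varepsilon$. Consider the six quantities
\[
 f(\cA\mid K_3\cB V),\quad f(\cB\mid\cA V),\quad f(V\mid K_1\cA\cB),\quad
 f(K_1\mid K_2K_3\cA),\quad f(K_3\mid K_1K_2V),\quad f(K_1).
\]
In each of the first five, the condition is an atom of exponent $248$, and the variables involved
include $\cX$ or the key. So these five are at least $124-\varepsilon$, and the sixth is at least the
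fourth. Dropping conditions, we obtain
\[
 f(\cA),\ f(\cB),\ f(V\mid K_1),\ f(K_1\mid\cA),\ f(K_3\mid K_1V),\ f(K_1)\ \ge\ 124-\varepsilon .
\]
It follows that $f(\cS\mid K_1)\le c(\cS)+\varepsilon$ for $\cS\in\fL$. Since $f(K_1)\le124$, we get
\[
 f(\cA\mid K_1)=f(\cA)+f(K_1\mid\cA)-f(K_1)\ge124-2\varepsilon .
\]
Finally, $f(K_3V\mid K_1)=f(V\mid K_1)+f(K_3\mid K_1V)\ge248-2\varepsilon$, whereas
$f(K_3V\mid\cB)\le248-f(\cB)\le124+\varepsilon$. Therefore
\[
 f(\cB\mid K_1)\ge f(K_3V\mid K_1)-f(K_3V\mid\cB K_1)\ge124-3\varepsilon .
\]
Lemma~\ref{lem:sound} with $\cG=\{K_1\}$ gives $\varepsilon\ge1/168$. This completes the proof of
Theorem~\ref{thm:gap}.

\section{A Tight Case}\label{sec:tight}

The \emph{trace} of a set on $\cK$ is its intersection with $\cK$. A family of sets has a
\emph{zigzag on $\cK$} if there are distinct $K_1,K_2,K_3\in\cK$ such that $\{K_1\}$,
$\{K_1,K_2\}$, $\{K_2,K_3\}$ and $\{K_3\}$ all occur as traces of its members on $\{K_1,K_2,K_3\}$.

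\begin{theorem}\label{thm:tight}
Let $Q$ be a query with an acyclic set of FDs $\Sigma_0\cup\{\cW\to\cV\}$, and let
$\cK=\cW\setminus\cX$. Assume that $\cX$ is a prefix with respect to $\Sigma_0$ and that no
variable of $\cK$ lies in the head of an FD. If the atoms have no zigzag on $\cK$, then
$\ent(Q)=\pol(Q)$, and some database that satisfies the constraints has at least
$2^{\pol(Q)-|\cY|^2}$ answers.
\end{theorem}

For $\cK=\emptyset$ this is the tight case of~\cite{MR}. For a single FD we take
$\Sigma_0=\emptyset$, and the absence of a zigzag is the only assumption. It holds whenever
$|\cK|\le2$. It also holds if the traces of the atoms on $\cK$, or their complements in $\cK$, form
a laminar family.

The proof merges the variables of $\cK$ two at a time. The next lemma finds a suitable pair. A set
\emph{separates} two elements if it contains exactly one of them.

\begin{lemma}\label{lem:twins}
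Let $|\cK|\ge2$, and let $\fT$ be a family of subsets of $\cK$ without a zigzag. Then there are
distinct $K,K'\in\cK$ such that one of the following holds:
\begin{enumerate}
\item[(a)] every member of $\fT$ that contains $K$ contains $K'$;
\item[(b)] for some $\cC\subseteq\cK\setminus\{K,K'\}$, the members of $\fT$ that separate $K$ and
  $K'$ are exactly $\cC K$ and $\cC K'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume that (a) fails for all pairs. For distinct $p,q,r\in\cK$, write $pq|r$ if both $\{p,q\}$ and
$\{r\}$ occur as traces on $\{p,q,r\}$. Having no zigzag means that at most one of $pq|r$, $pr|q$
and $qr|p$ holds. We claim that
\begin{equation}\label{eq:trans}
  pr|q\ \text{ and }\ pq|s\qquad\text{imply}\qquad pr|s .
\end{equation}
The premises force $s\ne r$. Complementing all members of $\fT$ preserves our assumptions and the
relation just defined. So it suffices to find a member that contains $p$ and $r$ but not $s$.

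There are members $\cT_1,\cT_2,\cT_3$ with
\[
  p,r\in\cT_1\not\ni q,\qquad p,q\in\cT_2\not\ni s,\qquad r\in\cT_3\not\ni s,
\]
the last one because (a) fails. If none of them is as required, then $s\in\cT_1$, $r\notin\cT_2$
and $p\notin\cT_3$. If $q\notin\cT_3$, then $\cT_2$ and $\cT_3$ show $pq|r$, contradicting $pr|q$.
If $q\in\cT_3$, then $\cT_1$ and $\cT_3$ show $ps|q$, contradicting $pq|s$. This
proves~\eqref{eq:trans}.

Choose $p\ne q$ so that the number of $s$ with $pq|s$ is maximal. No $r$ satisfies $pr|q$, since
by~\eqref{eq:trans} the pair $p,r$ would have all these $s$ and also $q$. By symmetry, no $r$
satisfies $qr|p$. Hence any member with $p$ but without $q$ agrees outside $\{p,q\}$ with any member
with $q$ but without $p$. Members of both kinds exist, so (b) holds for $p,q$.
\end{proof}

We now distribute the entropy of each output variable among the variables of the key. For
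$|\cK|=2$, the following is a polymatroid analogue of Greene's multiple exchange
property~\cite{Greene}. Given vectors $x_K$, we write $x_\cT=\sum_{K\in\cT}x_K$.

\begin{lemma}\label{lem:distribute}
Let $h$ be a polymatroid on a disjoint union $\cK\cX$ with $h(\cX\mid\cK)=0$, and let $w$ be a chain
vector of $h$ on $\cX$. Let $\fT$ be a family of subsets of $\cK$ without a zigzag. Then there are
nonnegative vectors $x_K$ on $\cX$, for $K\in\cK$, such that $x_\cK=w$ and
\begin{equation}\label{eq:load}
  w(\cU)+x_\cT(\cX\setminus\cU)\le h(\cT\cU)\qquad\text{for all }\cT\in\fT,\ \cU\subseteq\cX .
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $|\cK|$. If $\cK=\emptyset$, then $w=0$. If $\cK=\{K\}$, take $x_K=w$.
Then~\eqref{eq:load} says $w(\cU)\le h(\cU)$ or $h(\cX)\le h(K\cU)$, and both are true.

Otherwise, take $K,K'$ from Lemma~\ref{lem:twins}. Delete $K'$ from the ground set and from all
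members of $\fT$, which creates no zigzag. Replace $h$ by its pullback in which $K$ stands for
$KK'$. Induction gives vectors for the remaining variables. Let $y$ be the vector for $K$. We keep
the other vectors and look for a decomposition $y=x_K+x_{K'}$. Every nonnegative decomposition
satisfies~\eqref{eq:load} for the members that do not separate $K$ and $K'$.

In case (a), put $x_K=y$ and $x_{K'}=0$. A separating member $\cT$ contains $K'$ but not $K$,
and~\eqref{eq:load} follows from the inequality for $\cT\setminus\{K'\}$ by monotonicity.

In case (b), the reduced family contains $\cC$ and $\cC K$. Writing $\bar\cI=\cX\setminus\cI$, we
therefore know that for all $\cI\subseteq\cX$,
\begin{equation}\label{eq:ind}
  x_\cC(\cI)\le h(\cC\bar\cI)-w(\bar\cI),\qquad
  x_\cC(\cI)+y(\cI)\le h(\cC KK'\bar\cI)-w(\bar\cI).
\end{equation}
Let $p(\cI)=h(\cC K\bar\cI)-w(\bar\cI)-x_\cC(\cI)$, and define $p'$ in the same way with $K'$. What
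remains to be achieved is $x_K(\cI)\le p(\cI)$ and $x_{K'}(\cI)\le p'(\cI)$ for all $\cI$. Both
functions are submodular, and they are nonnegative by~\eqref{eq:ind}. For $\cI,\cI'\subseteq\cX$ we
have
\[
  h(\cC K\bar\cI)+h(\cC K'\bar\cI')\ge
  h(\cC KK'\,\overline{\cI\cap\cI'})+h(\cC\,\overline{\cI\cup\cI'}).
\]
Applying~\eqref{eq:ind} to the two terms on the right gives
\begin{equation}\label{eq:cover}
  p(\cI)+p'(\cI')\ge y(\cI\cap\cI').
\end{equation}
Put $\hat p(\emptyset)=0$, and for $\cI\ne\emptyset$ let $\hat p(\cI)$ be the minimum of $p$ over the
supersets of $\cI$. Then $\hat p\le p$, and $\hat p$ is a polymatroid: for submodularity, take the
union and the intersection of two minimizers. Define $\hat p'$ likewise. By~\eqref{eq:cover},
$y(\cI)\le\hat p(\cI)+\hat p'(\cI)$ for all $\cI$. Theorem~\ref{thm:union} now gives the
decomposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
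Let $h$ be an optimal feasible polymatroid. Let $\cX_0$ be the set of output variables that lie in
no head. Let $\cX_1$ be the set of output variables in $\cV$ that lie in no head of $\Sigma_0$.
Every other output variable lies in the head of an FD of $\Sigma_0$ whose body consists of earlier
output variables. So $\cX\subseteq\cl(\cX_0\cX_1)$. By acyclicity, neither a variable of $\cW$ nor
any of its ancestors lies in $\cV$, so the same argument gives $\cW\cap\cX\subseteq\cl(\cX_0)$.

Hence the polymatroid $h_1=h(\,\cdot\mid\cX_0)$ on $\cK\cX_1$ satisfies $h_1(\cX_1\mid\cK)=0$.
Apply Lemma~\ref{lem:distribute} to $h_1$, a chain vector $w$ on $\cX_1$, and the traces of the
atoms on $\cK$. Let $w_0$ be a chain vector of $h$ on~$\cX_0$.

Take independent random variables $\xi_X$ of entropy $w_0(X)$ for $X\in\cX_0$, and $\xi_{K,X}$ of
entropy $x_K(X)$ for $K\in\cK$ and $X\in\cX_1$. Put
\[
  X=\xi_X\ \ (X\in\cX_0),\qquad X=(\xi_{K,X})_{K\in\cK}\ \ (X\in\cX_1),\qquad
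  K=(\xi_{K,X})_{X\in\cX_1}\ \ (K\in\cK),
\]
and let all other variables be constant. The FD $\cW\to\cV$ holds because $\cK$ determines $\cX_1$,
and the FDs of $\Sigma_0$ have constant heads. The entropy of $\cX$ is
$h(\cX_0)+h_1(\cX_1)=h(\cX)$. An atom $\cS$ with traces $\cT$ on $\cK$ and $\cU$ on $\cX_1$ has
entropy
\[
  w_0(\cS\cap\cX_0)+w(\cU)+x_\cT(\cX_1\setminus\cU)\le h(\cS\cap\cX_0)+h_1(\cT\cU)\le h(\cS).
\]
So $\ent(Q)=\pol(Q)$.

To get a database, let each $\xi$ range over $\lfloor2^{H(\xi)}\rfloor$ values, and project the
resulting set of assignments to the atoms. This is a quasi-product database in the sense
of~\cite{ANS16}. It satisfies all constraints. Rounding loses a factor of at most $2$ for each of
the at most $|\cY|^2$ variables $\xi$.
\end{proof}

The \emph{key pattern} of a query with a single FD $\cW\to\cV$ is the set system formed by the
nonempty traces of its atoms on $\cW\setminus\cX$.

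\begin{corollary}
Consider a class of key patterns that is closed under renaming and deleting variables. The two
bounds coincide for all queries with a single FD and a key pattern in this class if and only if no
pattern in the class has a zigzag.
\end{corollary}

\begin{proof}
One direction is Theorem~\ref{thm:tight}. For the other, delete all variables except the three of a
zigzag. The remaining pattern contains that of $Q^*$, since every key pattern contains its whole
ground set. For each additional member, add to $Q^*$ an atom of exponent $372$. This changes neither
bound.
\end{proof}

\begin{remark}\label{rem:two}
With a single FD we always have $\pol(Q)\le2\,\ent(Q)$. Indeed, in the proof of
Theorem~\ref{thm:tight}, let $u$ be a chain vector of $h_1$ on $\cK$ and use
$x_K=u(K)\,w/h_1(\cK)$, or $x_K=0$ if $h_1(\cK)=0$. Then $x_\cT(\cX_1)\le u(\cT)\le h(\cS)$, so
every atom $\cS$ has entropy at most $2h(\cS)$. It remains to halve the entropies of all $\xi$.
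\end{remark}

\section{The Limits of the Prefix Condition}

We now fix a set of variables, an acyclic set $\Sigma$ of FDs and the output variables $\cX$, and
let the atoms vary. Call $(\Sigma,\cX)$ \emph{tight} if $\ent(Q)=\pol(Q)$ for every choice of atoms
and cardinality bounds.

\subsection{Disjoint copies}

Say that a set $\cU$ \emph{fixes} an output variable $X$ if
$X\in\cl(\cU\cup(\cX\setminus\{X\}))$. Call $(\Sigma,\cX)$ \emph{unary} if, for every
$X\in\cX$, all inclusion-minimal sets that fix $X$ have at most one element. This is the case if
$\cX$ is a prefix. It is also the case for the FD $KX\to X'$ with output variables $X,X'$, where
they are not a prefix.

\begin{theorem}\label{thm:copies}
Let $\Sigma$ be acyclic. If $(\Sigma,\cX)$ is unary, then every union of variable-disjoint copies of
it is tight. Otherwise, the union of $22$ variable-disjoint copies is not tight.
\end{theorem}

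For example, the FD $KK'\to X$ with the single output variable $X$ is tight by
Theorem~\ref{thm:tight}, but $22$ disjoint copies of it are not. So there is a gap even when all
connected components of the graph of the FDs have three vertices.

\begin{proof}
Disjoint unions of unary pairs are unary, so for the first claim we show that a unary pair is tight.
The argument is a variant of the chain bound of~\cite{ANS16}. Let $h$ be a feasible polymatroid,
and let $w$ be its chain vector on $\cX=\{X_1,\dots,X_m\}$, listed in topological order. A
derivation of $X_i$ uses only its ancestors. So $h(X_i\mid\cU X_1\dots X_{i-1})=0$ whenever $\cU$
fixes $X_i$.

If $\emptyset$ fixes $X_i$, then $w(X_i)=0$ and we put $\cC_i=\emptyset$. Otherwise, let
$\cC_i\ni X_i$ be the set of all $Y$ such that $\{Y\}$ fixes $X_i$. As the pair is unary, the
complement of $\cC_i$ then does not fix $X_i$, and therefore this complement is closed. Take
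independent random variables $\xi_i$ of entropy $w(X_i)$, and put $Y=(\xi_i:Y\in\cC_i)$ for every
variable $Y$. All FDs hold, because the complements of the $\cC_i$ are closed. The entropy of $\cX$
is $h(\cX)$, and that of an atom $\cS$ is
\[
 \sum_{i:\,\cS\cap\cC_i\ne\emptyset}w(X_i)
 \le\sum_i\bigl(w(X_i)-h(X_i\mid\cS X_1\dots X_{i-1})\bigr)=h(\cX)-h(\cX\mid\cS)\le h(\cS).
\]

For the second claim, let $\cK$ be a minimal set that fixes some $X\in\cX$, with $|\cK|\ge2$. It
consists of projected ancestors of $X$. Partition it into nonempty sets $\cK_1,\cK_2$, and let
$\cF_j=\cl(\cK_j\cup(\cX\setminus\{X\}))$. By minimality, $X$ lies in neither $\cF_1$ nor $\cF_2$.

Index the copies by the $22$ variables $U\in\cA\cB$ of Section~\ref{sec:query}, and identify the
copy of $X$ with index $U$ with $U$ itself. Let $\cZ$ be the union of all copies of $\cK_2$. Let
$\cP_\cA$ and $\cP_\cB$ be the unions of the copies of $\cK_1$ with index in $\cA$ and in $\cB$,
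respectively. We use the following atoms.
\[
\begin{array}{l|l}
 \text{atoms}&\text{exponent}\\\hline
 \text{each single output variable outside }\cA\cB&0\\
 \cZ,\quad \cA\cP_\cB,\quad \cB\cP_\cA&124\\
 \cZ\cS\quad\text{for }\cS\in\fL&124+c(\cS)\\
 \text{the set of all variables}&248
\end{array}
\]

By Lemma~\ref{lem:embed}(i), the polymatroid $h^*$ is $124$ on each of $\cA$, $\cB$, $K_1$, and it
is $248$ on the union of any two or all three of them. Consider the copy with index $U$, and let
$\cG$ be the one of $\cA,\cB$ that does not contain $U$. Map $X$ to $\{U\}$. Map each proper ancestor
$Y$ of $X$ to the set that consists of $K_1$ if $Y\notin\cF_1$, together with $\cG$ if
$Y\notin\cF_2$. Map all other variables to $\emptyset$.

Since $\cF_1$ and $\cF_2$ are closed, the image of a head variable other than $X$ is contained in
the image of the body. The body of an FD with $X$ in its head is mapped onto $K_1\cG$. So the
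pullback of $h^*$ satisfies all FDs. It also satisfies the cardinality bounds, since $\cK_1$ is
mapped into $\cG$, the set $\cK_2$ into $\{K_1\}$, and the other output variables to $\emptyset$.
Thus the polymatroid bound is $248\log N$.

Now let $f$ be feasible and entropic. Its value on the output variables is $f(\cA\cB)$, which we
write as $248-\varepsilon$ with $\varepsilon\ge0$. The other output variables are constant, so
$f(\cB\mid\cZ\cP_\cB)=0$. Hence $f(\cZ\cA\cP_\cB)\ge248-\varepsilon$. This gives
$f(\cZ)\ge124-\varepsilon$, and so $f(\cS\mid\cZ)\le c(\cS)+\varepsilon$ for $\cS\in\fL$.

From $f(\cB)\le124$ we get $f(\cA)\ge124-\varepsilon$, and so $f(\cP_\cB\mid\cA)\le\varepsilon$.
Therefore $f(\cZ\cA)\ge248-2\varepsilon$ and $f(\cA\mid\cZ)\ge124-2\varepsilon$. The same holds for
$\cB$ by symmetry. Lemma~\ref{lem:sound} gives $\varepsilon\ge1/168$.
\end{proof}

\subsection{Splitting variables}

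A \emph{splitting} of $(\Sigma,\cX)$ replaces the variables by disjoint nonempty sets of new
variables, their \emph{columns}, in all FDs and in $\cX$. This happens, for instance, when a date is
stored as day, month and year. Atoms may then contain individual columns.

\begin{theorem}\label{thm:split}
Let $\Sigma$ be acyclic, and let $\cX_0$ be the set of output variables that lie in no head. If
$\cX\subseteq\cl(\cX_0)$, then every splitting of $(\Sigma,\cX)$ is tight. Otherwise, there is a
splitting that is not tight in which one variable has $23$ columns and all others have at most
three.
\end{theorem}

Every prefix satisfies $\cX\subseteq\cl(\cX_0)$. Conversely, under this condition, replacing $\cX$
by the prefix $\cX_0$ changes neither bound. So Theorem~\ref{thm:split} is a converse to the tight
case of~\cite{MR}.

\begin{proof}
The condition $\cX\subseteq\cl(\cX_0)$ is preserved by splitting. It implies that the pair is unary:
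an output variable outside $\cX_0$ is fixed by $\emptyset$, and one in $\cX_0$ is fixed only by the
sets that contain it. So the first claim follows from Theorem~\ref{thm:copies}.

If the condition fails, let $\cZ$ be a maximal closed set that contains $\cX_0$ but not all of
$\cX$. Choose $X\in\cX\setminus\cZ$, and let $\cP$ be the set of variables outside $\cZ X$. Since
$X\notin\cX_0$, it lies in the head of an FD. The body of this FD is not contained in $\cZ$, so
$\cP\ne\emptyset$.

Split $X$ into the $23$ output variables of $Q^*$, and each $Y\in\cP$ into $Y_1,Y_2,Y_3$. Take the
atoms of $Q^*$, with $K_i$ replaced by $\{Y_i:Y\in\cP\}$. Add $\cZ$ to the atom of exponent $372$,
and add an atom of exponent $0$ for each variable of $\cZ$.

Pull back $h^*$ by mapping each $Y_i$ to $\{K_i\}$ and the variables of $\cZ$ to $\emptyset$. An FD
whose body lies in $\cZ$ has its head in $\cZ$. The body of any other FD has the maximal value $372$
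by~\eqref{eq:full}. So the polymatroid bound is $372\log N$.

In a feasible entropic function, the variables of $\cZ$ are constant. By maximality,
$\cX\subseteq\cl(\cZ Y)$ for every $Y\notin\cZ$. So the columns of $\cP$ determine those of $X$, and
the columns of $X$ determine all output columns. Setting $K_i=(Y_i)_{Y\in\cP}$ thus gives a feasible
entropic function for $Q^*$ with the same output entropy. By Theorem~\ref{thm:gap}, this entropy is
at most $(372-1/168)\log N$.
\end{proof}

\section{Conclusion}

With projections, one key on three attributes already separates the polymatroid bound from the
entropic bound, and with a single FD every separation needs a zigzag. For acyclic FDs in general,
the prefix condition of Mengel and Romashchenko can be relaxed exactly to the unary condition if
tightness is to survive disjoint copies. It cannot be relaxed, apart from redundant output
variables, if tightness is to survive the splitting of attributes.

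We did not optimize the constants. The supremum of $\pol(Q)/\ent(Q)$ over queries with a single FD
is greater than $1$ by Theorem~\ref{thm:gap} and at most $2$ by Remark~\ref{rem:two}. Its value
remains open.

\end{document}
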